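# Sharp limits of out-of-fold selection for predicting the next measurement in exchangeable longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects learners are tuned by holding out measurements within subjects, but they predict from a subject's full history. We ask whether an oracle inequality for the shortened history extends to the full one. Each subject has $m$ measurements, drawn independently from an arbitrary subject-specific distribution.

Without predictors, and with between- and within-subject second moments bounded by $D$ and $\sigma^2$, the minimax regret against a worst-case pair of known prediction rules is exactly $D\sigma^2/(\sigma^2+mD)$, for every number of subjects. This is the entire estimation error of the best linear unbiased predictor.

For outcomes in $[0,1]$ and subject distributions with at most $s$ support points, put $\lambda=m(m-1)/(2s)$. If $m\to\infty$, $s/m^{3/2}\to\infty$ and there are sufficiently many subjects, the minimax regret is asymptotic to $e^{-\lambda}/(4m)$. With predictors that have a known common distribution, it is asymptotic to $e^{-\lambda}/4$. Both values are attained by a new form of cross-validation that duplicates measurements and combines the results with alternating signs.

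**Keywords:** Cross-validation, Empirical Bayes, Exchangeability, Longitudinal data, Minimax regret, Random effects

## 1 Introduction

A common aim of longitudinal studies is to predict a further measurement of a subject who has already been observed. Mixed-effects extreme gradient boosting (MEXGB; Olaniran et al. 2026) tunes its predictions for this task by splitting each subject's measurements into folds. Theorem 1 of that paper bounds the excess fold risk of the selected candidate by a term of order $(\log J/n)^{1/2}$, for $J$ candidates and $n$ subjects. Its Proposition 7 interprets the fold risk as the error of predicting a new measurement. The proofs use only independence of subjects, bounded loss and exchangeability within subjects.

Both results concern a predictor that sees part of the subject's history. The deployed predictor, in Algorithm 2 of that paper, sees all $m$ measurements. Its risk depends on the joint law of $m+1$ measurements, and no subject supplies that many. In the Gaussian random-intercept model, omitting one measurement costs only $O(m^{-2})$. One might therefore expect a distribution-free oracle inequality for the deployed risk with a similarly small correction.

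We show that no such inequality holds, and we find the correction that is needed. There are four results.

1. Under second-moment constraints and without predictors, the minimax regret equals the estimation error of the best linear unbiased predictor (BLUP), which has order $1/m$. Two candidates suffice, and additional subjects do not help.
2. For bounded outcomes with $s\gg m^{3/2}$ support points per subject, many subjects reduce the minimax regret by the asymptotic factor $e^{-\lambda}$, and no further. This factor is the probability of no coincidence in the birthday problem.
3. An explicit procedure attains this factor. Averages of leave-one-out predictors cannot attain it when $\lambda$ tends to a finite limit greater than one.
4. A regret of order $1/m$ already occurs for outcomes recorded on a common grid of $O(m^5)$ points.

Section 2 reviews related work. Section 3 gives the model and the algorithm, and Section 4 states the results. Section 5 discusses their scope, and Section 6 concludes. The proofs are in Appendix A.

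## 2 Related work

*Empirical Bayes with replicates.* Robbins (1956) noted that the Bayes rule for $m$ binomial trials involves a moment of the prior that the data do not identify. Johns (1957) and Ignatiadis et al. (2023) handle unknown likelihoods by regressing one replicate on the others. The Aurora method of the latter paper averages over the held-out replicate. Its risk bound contains a data-splitting term, which is $O(m^{-2})$ in regular models. Li and Yang (2026) study the regret due to non-identification for random monotone calibration maps, with a closed form for constant maps. That the error of the BLUP depends only on second moments is classical (Bühlmann 1967).

*Sample amplification.* Axelrod et al. (2020, 2024) show that $m$ draws from a distribution on $s$ points can imitate $m+1$ draws when $s\ll m^2$. Feldman et al. (2026, Lemma 3.4) duplicate one observation and obtain a total variation error of at most $\sqrt s/m$, which has order $\lambda^{-1/2}$. We take the idea of duplication from this work. Extrapolation in sample size by alternating series goes back to Good and Toulmin (1956).

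*Secret sharing.* Our lower bounds use additive sharing within each authorised subset (Benaloh and Leichter 1990) and random polynomials (Shamir 1979). Beimel et al. (2016) study the design of joint distributions whose subsets reveal prescribed information. Bogdanov et al. (2019) bound the distance between higher-order marginals of symmetric binary distributions with equal lower-order marginals.

*Contribution of this work.* To our knowledge, the unavoidable cost of the missing replicate has not been determined for unrestricted subject distributions. We obtain it with sharp constants from two ingredients. The lower bound shares the posterior rank of the random effect among the measurements and then reflects that rank. The upper bound uses signed duplication weights whose error can be computed from Mehler's formula, uniformly over subject distributions.

## 3 Methods

### 3.1 Model specification

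Subjects $i=0,\dots,n$ have independent latent distributions $P_i\sim G$. Given $P_i$, the measurements $W_{ij}=(x_{ij},y_{ij})$ are independent with law $P_i$. Every $P_i$ has the same known predictor marginal $\mu$. The case without predictors corresponds to a degenerate $\mu$. Write $\theta_P(x)=\mathbb E_P(y\mid x)$.

We observe the histories $H_i=(W_{i1},\dots,W_{im})$ and the predictor $x^*$ of a new measurement $W^*=(x^*,y^*)$ of subject 0. A *rule* is a function $\psi(x,H)$ that is symmetric in the entries of $H$. Its deployed risk is
$$R(\psi)=\mathbb E\{y^*-\psi(x^*,H_0)\}^2 .$$
Norms and inner products refer to the law of $(x^*,H_0)$. The Bayes rule $\psi_G=\mathbb E(y^*\mid x^*,H_0)$ satisfies $R(\psi)-R(\psi_G)=\|\psi-\psi_G\|^2$.

We consider three classes of laws $G$.

- $\mathcal V(D,\sigma^2)$, for $D,\sigma^2>0$: there are no predictors, $\mathbb E\theta_P^2\le D$ and $\mathbb E\operatorname{Var}_P(y)\le\sigma^2$.
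- $\mathcal B_s$: there are no predictors, $y\in[0,1]$, and each $P$ is supported on at most $s$ points, which may depend on the subject.
- $\mathcal B_s^x$: predictors are allowed, $y\in[0,1]$, and each $P$ is supported on at most $s$ pairs $(x,y)$.

For the last two classes, rules take values in $[0,1]$.

### 3.2 Minimax regret

A *procedure* $\hat y$ is any function of $(x^*,H_0,\dots,H_n)$. It knows the candidates $\psi_1,\dots,\psi_J$, but it need not return one of them. The smallest possible remainder in an oracle inequality over a class $\mathcal C$ is
$$\rho_{n,J}(\mathcal C)=\sup_{\psi_1,\dots,\psi_J}\ \inf_{\hat y}\ \sup_{G\in\mathcal C}\Big\{\mathbb E(y^*-\hat y)^2-\min_{k\le J}R(\psi_k)\Big\}.$$
For $\mathcal B_s^x$, the outer supremum also ranges over $\mu$. Throughout,
$$\lambda=\frac{m(m-1)}{2s},\qquad \pi_t=\prod_{k=0}^{t-1}\Big(1-\frac ks\Big).$$

### 3.3 The signed duplication algorithm

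For $1\le j\le m/2$, define
$$H^{(j)}=(W_1,W_1,\dots,W_j,W_j,W_{j+1},\dots,W_{m-j}),\qquad \omega_j=\frac{(-1)^{j+1}\,m!}{(m-2j)!\,j!\,(2s)^j}.$$
The history $H^{(j)}$ has full length $m$ but does not use $W_m$, which remains available for validation. The weights satisfy $|\omega_j|\le\lambda^j/j!$.

**Algorithm 1** (Signed duplication)

1. Let $\psi_0(H)$ be the mean response in $H$ for the class $\mathcal B_s$, and let $\psi_0=1/2$ for $\mathcal B_s^x$. Put $\phi_k=\psi_k-\psi_0$.
2. For $1\le k,l\le J$, compute
$$\hat M_{kl}=\frac1n\sum_{i=1}^n\int\phi_k(x,H_i)\phi_l(x,H_i)\,\mu(dx),$$
$$\hat b_k=\frac1n\sum_{i=1}^n\sum_{1\le j\le m/2}\omega_j\{y_{im}-\psi_0(H_i^{(j)})\}\,\phi_k(x_{im},H_i^{(j)}).$$
3. Let $\hat w$ minimise $w^\top\hat Mw-2\hat b^\top w$ over probability vectors $w$.
4. Return $\hat y=\sum_k\hat w_k\psi_k(x^*,H_0)$.

## 4 Theoretical properties

### 4.1 Exact regret under variance constraints

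**Theorem 1** (The BLUP has minimax regret) *For all $m\ge1$, $n\ge0$ and $J\ge2$,*
$$\rho_{n,J}\{\mathcal V(D,\sigma^2)\}=C_m:=\frac{D\sigma^2}{\sigma^2+mD}.$$
*The value is attained by the BLUP $mD\bar y_0/(\sigma^2+mD)$, where $\bar y_0$ is the mean response of subject 0. For every $\eta>0$, the value is unchanged if the class is restricted to laws under which a history is within total variation distance $\eta$ of $\mathcal N_m(\mathbf 0,D\mathbf 1\mathbf 1^\top+\sigma^2\mathbf I)$.*

The quantity $C_m$ is the posterior variance of a Gaussian random intercept. Thus competing with the better of two known rules can be as hard as competing with an oracle that knows the random effect. Since $\eta$ may be much smaller than $1/n$, a goodness-of-fit test of the Gaussian model cannot exclude the difficult cases.

**Example 1** Take the intercept variance $D=0.5$, error variance $\sigma^2=0.25$ and $m=14$ training measurements used by Olaniran et al. (2026). In the Gaussian random-intercept model, omitting one measurement costs $C_{13}-C_{14}\approx0.0013$. The distribution-free remainder is $C_{14}\approx0.0172$.

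### 4.2 Bounded outcomes with finite support

**Theorem 2** (Lower bounds) *There is a sequence $\eta_m\to0$ such that, for all $s>m\ge1$, $n\ge0$ and $J\ge2$,*
$$\rho_{n,J}(\mathcal B_s)\ge(1-\eta_m)\Big(1-\frac ms\Big)^2\frac{\pi_m}{4m},\qquad \rho_{n,J}(\mathcal B_s^x)\ge\frac{\pi_{m+1}}4 .$$

**Theorem 3** (Oracle inequality for the deployed risk) *Let $m\ge2$, $s\ge4m$ and $n\ge1$. Put*
$$\Lambda=\exp\Big(-\lambda+\frac{41m}{s}+\frac{18m^3}{s^2}\Big),$$
*and let $B=\Lambda/(4m)$ for $\mathcal B_s$ and $B=\Lambda/4$ for $\mathcal B_s^x$. The following hold for every $G$ in the class.*

*(i) Algorithm 1 satisfies*
$$\mathbb E(y^*-\hat y)^2\le\min_{k\le J}R(\psi_k)+B+8e^\lambda\sqrt{\frac{\log(2J)}n}.$$

*(ii) There is a rule $\psi^\circ$, determined by the law of a single history, with $R(\psi^\circ)\le R(\psi_G)+B$.*

The classes increase with $s$, so the algorithm may be run with any sufficiently large upper bound on the support size. The two theorems match, including their constants.

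**Corollary 1** (Birthday law) *Suppose that $m\to\infty$, $s/m^{3/2}\to\infty$, $J\ge2$ and $m^2e^{4\lambda}\log(2J)/n\to0$. Then*
$$\rho_{n,J}(\mathcal B_s)=\{1+o(1)\}\frac{e^{-\lambda}}{4m},\qquad \rho_{n,J}(\mathcal B_s^x)=\{1+o(1)\}\frac{e^{-\lambda}}4 .$$

The rule $\psi_0$ uses no other subject and has regret at most $1/(4m)$ and $1/4$, respectively. When $s\gg m^2$, it is therefore asymptotically minimax. When $s\ll m^2$, sufficiently many subjects remove almost all of this regret.

### 4.3 Comparison with leave-one-out predictors

Let $H_{-k}$ be the history without its $k$th entry. A *leave-one-out average* is a rule $m^{-1}\sum_k\varphi(H_{-k})$, where $\varphi$ is symmetric with values in $[0,1]$. The oracle that Aurora estimates has this form (Ignatiadis et al. 2023).

**Proposition 1** (Error floor of leave-one-out averages) *Fix an integer $j\ge0$, and let $m\to\infty$ with $\lambda\to\lambda_0\in(0,\infty)$. There are laws $G\in\mathcal B_s$ under which every leave-one-out average $\psi$, even one that depends on $G$, satisfies*
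$$R(\psi)-R(\psi_G)\ge\frac1{4m}\Big\{e^{-\lambda_0}\frac{\lambda_0^j}{j!}-o(1)\Big\}.$$

With $j=\lfloor\lambda_0\rfloor$, the Poisson probability exceeds $e^{-\lambda_0}$ whenever $\lambda_0>1$, and it behaves like $(2\pi\lambda_0)^{-1/2}$ for large $\lambda_0$. Theorem 3(ii) replaces this polynomial decay by exponential decay.

### 4.4 Outcomes on a common grid

The constructions behind Theorems 1 and 2 use very finely recorded outcomes. For a regret of the same order, about $5\log_2m$ binary digits suffice.

**Proposition 2** (Polynomial resolution suffices) *There is a constant $c>0$ with the following property. For all large $m$, there is an equally spaced grid of at most $48m^5$ points in $[0,1]$ such that the class $\mathcal C$ of laws without predictors and with outcomes on this grid has $\rho_{n,J}(\mathcal C)\ge c/m$ for all $n\ge0$ and $J\ge2$.*

## 5 Discussion

*Interpretation.* The results do not contradict the fold-risk inequality for MEXGB. They show that its extension to the deployed risk needs assumptions on the candidates or on the data, whichever validation scheme is used. Such assumptions can be simple. For example, the risk of a random-intercept BLUP with a given fixed effect depends only on the law of two measurements, so it is identified when $m\ge2$. The obstruction concerns rules that use the whole history nonlinearly.

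*Limitations.* The least favourable laws and candidates are artificial. They limit what can be proved from exchangeability and are not a description of typical data. All subjects have the same number of measurements, and additional subjects with longer histories would identify the deployed risk. We do not claim that the last term in Theorem 3(i) is optimal.

*Extensions.* The threshold $s\asymp m^2$ concerns the support of each subject. For a grid shared by all subjects, our results place the threshold between the orders $m^2$ and $m^5$. Its exact order remains open.

## 6 Conclusion

Under conditional independence within subjects alone, an oracle inequality for the next measurement has a remainder that does not vanish as subjects are added. Under variance constraints and without predictors, this remainder is exactly the estimation error of the BLUP. For bounded outcomes in the regime of Corollary 1, it follows the birthday probability and is attained by signed duplication.

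## Appendix A Proofs

### A.1 Auxiliary results

**Lemma 1** (Two indistinguishable laws) *Suppose that $G_+,G_-\in\mathcal C$ have the same $\mu$ and give the same law to a history. Let $\psi_\pm$ be their Bayes rules. Then $\rho_{n,J}(\mathcal C)\ge\|\psi_+-\psi_-\|^2/4$ for all $n\ge0$ and $J\ge2$.*

*Proof* Take $\psi_+$ and $\psi_-$ as candidates, with repetitions if $J>2$. Subjects are independent, so the regret of $\hat y$ under $G_\pm$ is $\mathbb E\{\hat y-\psi_\pm(x^*,H_0)\}^2$. The observations have the same law in both cases. Now average the two regrets and use $\{(u-a)^2+(u-b)^2\}/2\ge(a-b)^2/4$. □

**The sharing construction.** Fix $1\le t\le m<s$, a number $h>0$ and a finite abelian group. Draw a latent variable $\xi$ and real values $V_1,\dots,V_s$, indexed by *slots*. For every $t$-subset $A$ of slots, let a *tag* $T_A$ in the group be a function of $(\xi,V_1,\dots,V_s)$. We require that
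$$T_A\text{ is uniform and independent of }V_A=(V_a)_{a\in A}.\tag{A1}$$

Given these variables, and independently for each $A$, draw *shares* $(r_{A,a})_{a\in A}$ uniformly subject to $\sum_{a\in A}r_{A,a}=T_A$. Slot $a$ holds the record $(a,(r_{A,a})_{A\ni a})$. Number all possible records $0,\dots,K-1$, let $\ell_a$ be the number of the record of slot $a$, and put
$$Y_a=h\big(\lfloor V_a/h\rfloor+\ell_a/K\big).$$
The subject's distribution $P$ is uniform on $Y_1,\dots,Y_s$. We have $|Y_a-V_a|\le h$, and observing $Y_a$ is equivalent to observing $\lfloor V_a/h\rfloor$ and the record of slot $a$.

**Lemma 2** (What the shares reveal) *Let $S$ be a set of at most $t$ slots. The shares held by $S$ are independent, uniform and independent of $V_S$. If $|S|<t$, they are independent of $(\xi,V_1,\dots,V_s)$. In particular, if $t=m$, the law of a history is the same for all tags in the group that satisfy (A1).*

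*Proof* Given $(\xi,V_1,\dots,V_s)$, share vectors of different sets $A$ are independent, and every proper subvector of a share vector is uniform. The set $S$ holds a complete vector only when $A=S$. That vector is uniform given its sum $T_S$, and by (A1) the sum is uniform given $V_S$. Finally, a history visits at most $m$ slots, chosen independently of everything else. □

**Rank tags.** Suppose that $V_1,V_2,\dots$ are square integrable and, given $\xi$, are independent and identically distributed with mean $\xi$. Suppose also that the posterior distribution function $F(\cdot\mid V_A)$ of $\xi$ is continuous. Then $U_A=F(\xi\mid V_A)$ is uniform and independent of $V_A$. With $\Phi$ the standard normal distribution function, define
$$\kappa_t=\mathbb E\{\xi\,\Phi^{-1}(U_A)\}.$$
In the group $\mathbb Z_q$, let $G_+$ use the tags $T_A=\lfloor qU_A\rfloor$, and let $G_-$ use $T_A=q-1-\lfloor qU_A\rfloor$. Both choices satisfy (A1).

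Let $\gamma(k)$ be the average of $\Phi^{-1}$ over $[k/q,(k+1)/q)$. Then $\gamma(q-1-k)=-\gamma(k)$, and under the uniform law $\gamma$ has mean zero and second moment at most one. Cell averages converge in $L_2$, so
$$\kappa_{t,q}:=\mathbb E\{\xi\,\gamma(\lfloor qU_A\rfloor)\}\to\kappa_t\qquad(q\to\infty).$$

Set $g(H)=\gamma(T_A)$ if the set $A$ of slots visited by $H$ has exactly $t$ elements, and set $g(H)=0$ otherwise. Here $T_A$ is computed by adding the observed shares, so $g$ is the same function of $H$ under both laws. Let $p_t$ be the probability that exactly $t$ slots are visited.

**Lemma 3** (The tag predicts the next measurement) *Under $G_\pm$,*
$$\|g\|^2\le p_t,\qquad \big|\mathbb E_\pm(y^*g)\mp p_t(1-t/s)\kappa_{t,q}\big|\le h.$$
*Consequently, for $t=m$,*
$$\tfrac12\|\psi_+-\psi_-\|\ge\sqrt{\pi_m}\,(1-m/s)\,\kappa_{m,q}-h/\sqrt{\pi_m}.\tag{A2}$$

*Proof* The bound on $\|g\|$ is immediate. Let $a^*$ be the slot of the new measurement. Replacing $y^*$ by $V_{a^*}$ changes $\mathbb E(y^*g)$ by at most $h$.

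Condition on the slots, with $|A|=t$, so that $g=\pm\gamma(\lfloor qU_A\rfloor)$. If $a^*\in A$, then $V_{a^*}$ is independent of $U_A$, and the conditional expectation of $V_{a^*}g$ is zero. If $a^*\notin A$, then $\mathbb E(V_{a^*}\mid\xi,V_A)=\xi$, and the conditional expectation is $\pm\kappa_{t,q}$. The second case has total probability $p_t(1-t/s)$.

For $t=m$, the history laws agree and $p_m=\pi_m$. Applying the Cauchy–Schwarz inequality to $\langle\psi_+-\psi_-,g\rangle=\mathbb E_+(y^*g)-\mathbb E_-(y^*g)$ gives (A2). □

**Lemma 4** (Binary base model) *Let $\xi\sim\mathrm{Beta}(\beta,\beta)$ and $V_a\mid\xi\sim\mathrm{Bernoulli}(\xi)$. Then $\liminf_{t\to\infty}\sqrt t\,\sup_\beta\kappa_t\ge1/2$.*

*Proof* Fix $\beta$. Let $d_t$ be the posterior standard deviation given $V_1,\dots,V_t$, and let $Q_t$ be the quantile function of the standardised posterior. Then $\kappa_t=\mathbb E(d_t\int_0^1Q_t\Phi^{-1})$. The integral is non-negative because both functions are non-decreasing with mean zero.

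Almost surely, $\sqrt t\,d_t\to\{\xi(1-\xi)\}^{1/2}$ and the standardised beta posterior converges weakly to $\mathcal N(0,1)$. Hence $Q_t\to\Phi^{-1}$ pointwise. Both functions have $L_2$ norm one, so the convergence also holds in $L_2$, and the integral tends to one. Fatou's lemma gives $\liminf\sqrt t\,\kappa_t\ge\mathbb E\sqrt{\xi(1-\xi)}$, which tends to $1/2$ as $\beta\to\infty$. □

### A.2 Proofs of the exact value and the lower bounds

*Proof of Theorem 1* Every rule has risk at least $\mathbb E\operatorname{Var}_P(y)$. With $c=mD/(\sigma^2+mD)$, the risk of the BLUP exceeds this quantity by
$$\mathbb E(c\bar y_0-\theta_P)^2\le(1-c)^2D+c^2\sigma^2/m=C_m.$$

For the lower bound, fix $\alpha\in(0,1)$. Use rank tags with $t=m$, $\xi\sim\mathcal N(0,\alpha^2D)$ and $V_a\mid\xi\sim\mathcal N(\xi,\alpha^2\sigma^2)$. The posterior is normal with variance $\alpha^2C_m$, so $\kappa_m=\alpha\sqrt{C_m}$. Add to each measurement an independent variable that is uniform on $[0,h/K)$. The record remains readable and the response remains within $h$ of $V_a$, so Lemmas 2 and 3 still apply.

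By Minkowski's inequality,
$$(\mathbb E\theta_P^2)^{1/2}\le\alpha(D+\sigma^2/s)^{1/2}+h,\qquad \{\mathbb E\operatorname{Var}_P(y)\}^{1/2}\le\alpha\sigma+h.$$
Thus $G_\pm\in\mathcal V(D,\sigma^2)$ for large $s$ and small $h$. Let $s,q\to\infty$ and $h\to0$ in (A2). Lemma 1 gives the lower bound $\alpha^2C_m$, and we let $\alpha\uparrow1$.

For the last assertion, consider a reference history built from $m$ base values and $m$ independent, uniformly distributed records. By Lemma 2, the actual and reference histories have the same law given that their slots are distinct. This event has probability $\pi_m$ under both, so their total variation distance is at most $1-\pi_m$. The reference density is the density of $\mathcal N_m\{\mathbf 0,\alpha^2(D\mathbf 1\mathbf 1^\top+\sigma^2\mathbf I)\}$ averaged over cubes of side $h$. It converges in $L_1$ to the stated Gaussian density as $h\to0$ and then $\alpha\uparrow1$. □

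*Proof of Theorem 2* For $\mathcal B_s$, use rank tags with $t=m$ and the base model of Lemma 4. Divide the responses by $1+h$, so that they lie in $[0,1]$. Letting $q\to\infty$ and $h\to0$ in (A2), Lemma 1 gives
$$\rho_{n,J}(\mathcal B_s)\ge\pi_m(1-m/s)^2\sup_\beta\kappa_m^2 .$$
Lemma 4 yields the first bound.

For $\mathcal B_s^x$, let the predictor be the slot, and let the $V_a$ be independent fair bits. Take $t=m$ and the group $\mathbb Z_2^{s-m}$. Let $G_+$ use $T_A=(V_b)_{b\notin A}$, and let $G_-$ use $T_A=(1-V_b)_{b\notin A}$. Both satisfy (A1).

With probability $\pi_{m+1}$, the slots of the history and of the new measurement are all distinct. Let $z$ then be the coordinate of the decoded tag at $x^*$. The response $y^*$ is within $h$ of $z$ under $G_+$, and within $h$ of $1-z$ under $G_-$. After division by $1+h$, and for $h<1/2$,
$$\|\psi_+-\psi_-\|^2\ge\pi_{m+1}(1-2h)^2/(1+h)^2.$$
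Apply Lemmas 1 and 2, and let $h\to0$. □

### A.3 Proofs of the upper bounds

A *matching* is a possibly empty set of disjoint pairs from $\{1,\dots,m\}$. For a history $H$ drawn from $P$, define
$$L=\sum_{\text{matchings }\mathcal M}\Big(-\frac1s\Big)^{|\mathcal M|}\prod_{\{k,l\}\in\mathcal M}\frac{\mathbb 1\{W_k=W_l\}}{P\{W_k\}}.$$
This variable depends on the unknown $P$ and is used only in the analysis.

**Lemma 5** (Duplication identity) *For every bounded function $\varphi(W^*,H)$ that is symmetric in the entries of $H$,*
$$\mathbb E\{(1-L)\varphi(W^*,H)\}=\sum_{1\le j\le m/2}\omega_j\,\mathbb E\,\varphi(W_m,H^{(j)}).$$

*Proof* Condition on $P$. The function $\mathbb 1\{w=w'\}/P\{w\}$ is the density, with respect to $P\otimes P$, of the law of $(W,W)$. By symmetry, a matching with $j\ge1$ pairs therefore contributes $-(-1/s)^j\,\mathbb E\varphi(W^*,H^{(j)})$. There are $m!/\{(m-2j)!\,j!\,2^j\}$ such matchings. Since $H^{(j)}$ does not involve $W_m$, we may replace $W^*$ by $W_m$. □

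**Lemma 6** (Size of the remainder) *Under the conditions of Theorem 3,*
$$\mathbb E\big[L^2\{\theta_P(x^*)-\psi_0(H)\}^2\big]\le B.$$

*Proof* We prove the bound conditionally on $P$.

*Hermite representation.* Let $u_1,\dots,u_s$ be the masses of $P$, padded with zeros if necessary, and let $N_a$ count the appearances of point $a$ in $H$. The Hermite polynomials are
$$\mathrm{He}_k(z)=\sum_j\frac{(-1)^jk!}{(k-2j)!\,j!\,2^j}\,z^{k-2j}.$$
Only pairs of equal measurements contribute to $L$. Hence
$$L=\prod_{a:\,u_a>0}(su_a)^{-N_a/2}\,\mathrm{He}_{N_a}(\sqrt{su_a}).$$
Multiplying $L^2$ by the multinomial probability shows that, for every $f\ge0$,
$$\mathbb E_P\{L^2f(N)\}\le\frac{m!}{s^m}\sum_{N_1+\dots+N_s=m}f(N)\prod_{a=1}^s\frac{\mathrm{He}_{N_a}(\sqrt{su_a})^2}{N_a!}.\tag{A3}$$
The inequality arises only from the non-negative terms in which a padded point has a positive count.

Mehler's formula (see Foata 1978), with equal arguments, states that for $|v|<1$,
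$$\sum_{k\ge0}\frac{\mathrm{He}_k(z)^2v^k}{k!}=(1-v^2)^{-1/2}\exp\Big(\frac{z^2v}{1+v}\Big).$$
The generating function for point $a$ is thus $\exp\Psi_a(v)$, where $\Psi_a(v)=-\frac12\log(1-v^2)+su_av/(1+v)$. Since $\sum_au_a=1$, the product of these functions does not depend on $P$:
$$Q(v)=(1-v^2)^{-s/2}\exp\Big(\frac{sv}{1+v}\Big)=\sum_kc_kv^k.$$
Put $A_k=k!\,s^{-k}c_k$. Then (A3) gives $\mathbb E_PL^2\le A_m$.

*Coefficient bounds.* Differentiation gives $(1+v-v^2-v^3)Q'=s(1+v^2)Q$. Hence $A_0=1$ and, with negative indices contributing zero,
$$A_{k+1}=\Big(1-\frac ks\Big)A_k+\frac{k(k-1)}{s^2}\Big\{A_{k-1}+\Big(1+\frac{k-2}s\Big)A_{k-2}\Big\}.$$
For $k<m\le s/4$, all terms are non-negative, so $A_{k+1}\ge(1-k/s)A_k\ge\frac34A_k$. Substituting this back into the recurrence gives
$$\frac{A_{k+1}}{A_k}\le1-\frac ks+\frac{k^2}{s^2}\Big(\frac43+\frac54\cdot\frac{16}9\Big)\le1-\frac ks+\frac{4k^2}{s^2}.$$
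Therefore
$$A_m\le\exp(-\lambda+2m^3/s^2).\tag{A4}$$
For $\mathcal B_s^x$ we have $|\theta_P-\psi_0|\le1/2$, and the lemma follows.

For the other class, put $\zeta=4m/(3s)\le1/3$. The lower bound on $A_{k+1}/A_k$ also gives
$$c_{k-1}\le\zeta c_k\quad(1\le k\le m),\qquad c_{m-1}\le\frac{m}{s(1-\zeta)}\,c_m.\tag{A5}$$

*The sample mean.* Let $d_a$ be the response at point $a$ minus $\theta_P$, with $d_a=0$ at padded points. Then $|d_a|\le1$, $\sum_au_ad_a=0$ and $\sum_au_ad_a^2\le1/4$. Moreover, $m(\psi_0-\theta_P)=\sum_aN_ad_a$.

Take $f(N)=(\sum_aN_ad_a)^2$ in (A3). The sum there is the coefficient of $v^m$ in the second derivative of $\exp\sum_a\Psi_a(ve^{zd_a})$ with respect to $z$ at $z=0$. This derivative equals
$$Q(v)\bigg\{\Big(\sum_ad_a\Big)^2\frac{v^4}{(1-v^2)^2}+\Big(\sum_ad_a^2\Big)\frac{2v^2}{(1-v^2)^2}+s\Big(\sum_au_ad_a^2\Big)\frac{v(1-v)}{(1+v)^3}\bigg\}.$$
Replace the coefficients of the series in braces by their absolute values and use (A5). This gives
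$$m^2\,\mathbb E_P\{L^2(\psi_0-\theta_P)^2\}\le A_m\bigg\{\frac{s^2\zeta^4}{(1-\zeta^2)^2}+\frac{2s\zeta^2}{(1-\zeta^2)^2}+\frac m4\,\frac{1+\zeta}{(1-\zeta)^4}\bigg\}.$$
The first two terms are at most $4m^4/s^2$ and $9m^2/(2s)$. By convexity on $[0,1/3]$, we have $(1+\zeta)/(1-\zeta)^4\le1+23m/s$. Hence
$$\mathbb E_P\{L^2(\psi_0-\theta_P)^2\}\le\frac{A_m}{4m}\Big(1+\frac{41m}s+\frac{16m^3}{s^2}\Big),$$
which is at most $\Lambda/(4m)$ by (A4). □

*Proof of Theorem 3* Let $L$ refer to subject 0, and define
$$e=\mathbb E\{L(y^*-\psi_0)\mid x^*,H_0\}=\mathbb E\big[L\{\theta_P(x^*)-\psi_0\}\mid x^*,H_0\big].$$
Jensen's inequality and Lemma 6 give $\|e\|^2\le B$.

(i) Let $M=\mathbb E\hat M$, $b=\mathbb E\hat b$ and $\Gamma(w)=w^\top Mw-2b^\top w$. For a probability vector $w$, write $\psi_w=\sum_kw_k\psi_k$. Since $x^*$ is independent of $H_0$, we have $M_{kl}=\langle\phi_k,\phi_l\rangle$. Lemma 5 gives $b_k=\mathbb E\{(y^*-\psi_0)\phi_k\}-\langle e,\phi_k\rangle$. Consequently,
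$$R(\psi_w)=R(\psi_0)+\Gamma(w)-2\langle e,\psi_w-\psi_0\rangle.\tag{A6}$$

Put $\delta=\max_{k,l}|\hat M_{kl}-M_{kl}|+\max_k|\hat b_k-b_k|$ and $d=\|\psi_w-\psi_{\hat w}\|$. Optimality of $\hat w$ implies $(w-\hat w)^\top(\hat M\hat w-\hat b)\ge0$. Since $\|w-\hat w\|_1\le2$,
$$\Gamma(w)-\Gamma(\hat w)=d^2+2(w-\hat w)^\top(M\hat w-b)\ge d^2-4\delta.$$
Together with (A6), this yields
$$R(\psi_{\hat w})-R(\psi_w)\le4\delta-d^2+2d\sqrt B\le4\delta+B.$$

The contribution of one subject is bounded in absolute value by $1$ for $\hat M_{kl}$, and by $\sum_j|\omega_j|\le e^\lambda-1$ for $\hat b_k$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\delta\le e^\lambda\sqrt{2\log(2J^2)/n}\le2e^\lambda\sqrt{\log(2J)/n}.$$
Finally, $\hat w$ is independent of subject 0, so $\mathbb E(y^*-\hat y)^2=\mathbb ER(\psi_{\hat w})$.

(ii) The function $\psi_G-e-\psi_0=\mathbb E\{(1-L)(y^*-\psi_0)\mid x^*,H_0\}$ is symmetric. By Lemma 5, its inner product with every bounded symmetric function is determined by the law of one history. The function itself is therefore determined almost everywhere. The excess risk of $\psi_G-e$ is $\|e\|^2\le B$. Let $\psi^\circ$ be its truncation to $[0,1]$, which cannot have larger risk. □

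*Proof of Corollary 1* Both $m/s$ and $m^3/s^2$ tend to zero. Hence $\pi_m$, $\pi_{m+1}$ and $\Lambda$ all equal $e^{-\lambda}\{1+o(1)\}$. The condition on $n$ makes the last term in Theorem 3(i) equal to $o(e^{-\lambda}/m)$. Now combine Theorems 2 and 3. □

### A.4 Proofs of the results of Sections 4.3 and 4.4

*Proof of Proposition 1* Use $G=G_+$ with rank tags, $t=m-j$ and the base model of Lemma 4. Divide the responses by $1+h$.

Condition on a slot sequence that visits a set $A$ of exactly $t$ slots. If the slot of measurement $k$ occurs only once, then $H_{-k}$ visits a proper subset of $A$. By Lemma 2 and (A1), $H_{-k}$ is independent of $T_A$, so $\varphi(H_{-k})g(H)$ has conditional mean zero. At most $2j$ measurements have a repeated slot. Hence $|\langle\psi,g\rangle|\le2jp_t/m$ for every leave-one-out average $\psi$.

Lemma 3 and the Cauchy–Schwarz inequality now give
$$\|\psi_G-\psi\|\ge\frac{p_t(1-t/s)\kappa_{t,q}-h}{(1+h)\sqrt{p_t}}-\frac{2j\sqrt{p_t}}m.$$
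Counting slot sequences with $j$ pairs and no other repetition shows that
$$p_t\ge\frac{m!}{(m-2j)!\,j!\,(2s)^j}\,\pi_{m-j}\to e^{-\lambda_0}\frac{\lambda_0^j}{j!}.$$
By Lemma 4, we can choose $\beta$ and $q$, depending on $m$, so that $\kappa_{t,q}\ge\{1-o(1)\}/(2\sqrt m)$. Take $h=1/m$ and square the bound. □

*Proof of Proposition 2*

*Construction.* Let $I=\{-m^2,\dots,m^2\}$ and $\alpha=1/(4m^5)$, and let $q$ be a prime in $[8m^3,16m^3]$. Put $Z(u)=|I|^{-1}\sum_{a\in I}e^{2\alpha ua}$. Then $1\le Z(u)^m\le e^{\alpha u^2/2}$, by Jensen's inequality and Hoeffding's lemma.

Draw $\tau\in\mathbb Z$ with probability proportional to $e^{-\alpha\tau^2}Z(\tau)^m$. Given $\tau$, the slots $a_1,a_2,\dots\in I$ are independent, with probabilities proportional to $e^{2\alpha\tau a}$. This is a lattice version of the auxiliary-variable representation of the Curie–Weiss model.

With $\Sigma=a_1+\dots+a_m$, the joint probability of $(\tau,a_1,\dots,a_m)$ is proportional to $e^{-\alpha(\tau-\Sigma)^2}e^{\alpha\Sigma^2}$. Thus $T=\tau-\Sigma$ is independent of $(a_1,\dots,a_m)$, and its probabilities are proportional to $e^{-\alpha T^2}$.

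Under $G_\pm$, give the subject the polynomial
$$f(u)=\pm(\tau u^{m-1}-u^m)+r(u)\quad\text{over }\mathbb F_q,$$
where $r$ is an independent uniform polynomial of degree at most $m-2$. Slot $a$ has response $\{a+m^2+f(a)/q\}/|I|$, with $f(a)$ read in $\{0,\dots,q-1\}$. These responses lie on an equally spaced grid of $|I|q\le48m^5$ points, and each determines $(a,f(a))$.

*Equality of the history laws.* At fewer than $m$ distinct slots, the values of $f$ are independent and uniform. At $m$ distinct slots, they are uniform subject to their divided difference of order $m-1$. The divided differences of $u^{m-1}$ and $u^m$ are $1$ and $\Sigma$, so that of $f$ is $\pm T$ modulo $q$. Since $T$ is symmetric and independent of the slots, the two history laws agree.

*Separation.* Let $E$ be the event that the $m$ slots are distinct. On $E$, let $g(H)$ be the sign of the representative of the divided difference in $(-q/2,q/2)$. Put $g=0$ otherwise. Let $\nu(u)$ be the mean slot under probabilities proportional to $e^{2\alpha ua}$.

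We have $\mathbb P(|T|\ge q/2)=O(e^{-4m})$, and the term $f(a)/q$ changes a response by less than $1/|I|$. Hence
$$\tfrac12\langle\psi_+-\psi_-,g\rangle=\frac{\mathbb E\{\mathbb 1_E\operatorname{sign}(T)\,\nu(\Sigma+T)\}}{|I|}+O(m^{-2})=\frac{\mathbb E\big[\mathbb 1_E\{\nu(\Sigma+|T|)-\nu(\Sigma-|T|)\}\big]}{2|I|}+O(m^{-2}).$$

The derivative $\nu'(u)$ is $2\alpha$ times the slot variance, so $\nu$ is increasing. For $|u|\le m^3$, every slot probability is within a factor $e$ of $1/|I|$. On this range $\nu'(u)\ge1/(6em)$, and $\mathbb P(E\mid\tau=u)\ge1-e/4$ for integer $u$.

The bounds on $Z$ give $\tau=O_p(m^{5/2})$, and $T/m^{5/2}$ converges in law to $\mathcal N(0,2)$. Since $T$ is independent of $E$, the event
$$E\cap\{|T|\ge m^{5/2}\}\cap\{|\Sigma|+|T|\le m^3\}$$
has probability bounded away from zero for large $m$. On this event, the difference of the two values of $\nu$ is at least $m^{3/2}/(3e)$, and elsewhere it is non-negative. As $\|g\|\le1$, it follows that $\|\psi_+-\psi_-\|\ge c'm^{-1/2}$ for some $c'>0$ and all large $m$. Lemma 1 completes the proof. □

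## References

Axelrod B, Garg S, Sharan V, Valiant G (2020) Sample amplification: increasing dataset size even when learning is impossible. In: International Conference on Machine Learning. arXiv:1904.12053

Axelrod B, Garg S, Han Y, Sharan V, Valiant G (2024) On the statistical complexity of sample amplification. Annals of Statistics 52. arXiv:2201.04315

Beimel A, Gabizon A, Ishai Y, Kushilevitz E (2016) Distribution design. In: Innovations in Theoretical Computer Science

Benaloh J, Leichter J (1990) Generalized secret sharing and monotone functions. In: Advances in Cryptology, CRYPTO '88, pp 27–35

Bogdanov A, Mande NS, Thaler J, Williamson C (2019) Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326

Bühlmann H (1967) Experience rating and credibility. ASTIN Bulletin 4:199–207

Feldman V, Kale S, Majid M, Talwar K (2026) Data-dependent probability estimation via sample amplification. arXiv:2611.28399

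Foata D (1978) A combinatorial proof of the Mehler formula. Journal of Combinatorial Theory, Series A 24:367–376

Good IJ, Toulmin GH (1956) The number of new species, and the increase in population coverage, when a sample is increased. Biometrika 43:45–63

Ignatiadis N, Saha S, Sun DL, Muralidharan O (2023) Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. Journal of the American Statistical Association 118. arXiv:1911.05970

Johns MV (1957) Non-parametric empirical Bayes procedures. Annals of Mathematical Statistics 28:649–669

Li X, Yang C (2026) Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488

Olaniran OR, Ajibade SK, Aderoju SA, Bolakale A, Alharbi NM (2026) Mixed-effects extreme gradient boosting for high-dimensional longitudinal data with continuous outcomes. Research Square. https://doi.org/10.21203/rs.3.rs-11734147/v1

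Robbins H (1956) An empirical Bayes approach to statistics. In: Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol 1, pp 157–163

Shamir A (1979) How to share a secret. Communications of the ACM 22:612–613
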